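# Transmission Eigenvalues of Lossy Multimode Fibers with White-Noise Mode Mixing of Arbitrary Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a reflectionless multimode fiber with mode-dependent loss and incomplete channel control, in which the mode mixing is white noise with a prescribed coupling matrix. Its transmission eigenvalues are governed by a nonlinear, two-point version of the coupled-power equations, which has exactly one positive solution. For every such fiber, this solution gives the mean centered log-determinant of the channel within factors $1/3$ and $2$. If the modes form groups of at least $d$ equivalent modes, it does so within a factor $(d+1)/(d-1)$, uniformly in the couplings, the losses and the length. At bounded total loss it gives the limiting eigenvalue distribution when the groups are large, and also when coupled modes have many common neighbors. For long fibers with large groups, the spectrum of attenuation rates follows from the ground state of a classical XY ferromagnet, and we give an exact criterion for its gaps. For uniform coupling and equally spaced losses, we find the attenuation rates in closed form for every number of modes.

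---

Random matrix theories of wave transport usually owe their solvability to isotropy: each slice of the medium is assumed to scramble all channels [1]. For multimode fibers (MMFs) with mode-dependent loss (MDL), this assumption defines the concatenated model of Ho and Kahn [2], in which lossy segments alternate with matrices from the circular unitary ensemble (CUE). Chiarawongse *et al.* [3] solved that model for many modes by combining free probability with filtered random matrices [4], and confirmed the result on a deliberately stressed fiber. They closed by asking what happens when the mixing is weak, so that the mixing matrices are no longer drawn from the CUE.

Weak mixing is the usual situation, since typical fibers couple strongly within mode groups and weakly between them [5]. The transmission eigenvectors then stay correlated with the loss profile, and the $S$ transform used in Ref. [3] does not apply. Marcuse's coupled-power equations [6] remain valid, but they describe mean powers only.

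The closest progress has come from two other directions. For disordered media with backscattering, Gaspard and Goetschy [7] derived a matrix transport equation for the eigenvalue density using replica and saddle-point approximations. Separately, the lossless version of our model is the one-particle form of the quantum symmetric exclusion process [8]. With uniform coupling it leads to the Jacobi process [9]. On a chain, its counting statistics have been argued to agree with those of the classical exclusion process in typical realizations [10,11]. McCulloch [11] reaches this conclusion by comparing the averages of a determinant and of its inverse, assuming that no competing saddle point takes over. We also use this pair of averages.

Here we answer the question of Ref. [3] for white-noise mixing between large mode groups or within wide bands of modes. We give the equations that replace the $S$ transform and prove that their positive solution is unique. We then bound their error at finite size, with constants independent of the coupling strength. To our knowledge, no earlier result gives such bounds.

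We consider $N$ modes, counting both polarizations. The transmission matrix solves the Stratonovich equation

$$
dt=\Big(\mathrm i\circ dW-\tfrac12\Gamma\,dz\Big)t,\qquad t(0)=1,\qquad 0\le z\le L. \tag{1}
$$

Here $\Gamma=\mathrm{diag}(\gamma_i)$ contains the power loss rates $\gamma_i\ge0$, and $\gamma_*=\max_i\gamma_i$. The matrix $W$ is Hermitian with zero diagonal. Its entries above the diagonal are independent circular complex Brownian motions with $\mathbb E|W_{ij}(z)|^2=S_{ij}z$. The coupling matrix $S$ is symmetric and nonnegative, with $S_{ii}=0$.

Equation (1) is the continuum form of a concatenation whose mixing matrices are close to the identity. Propagation constants and independent diagonal phase noise can be removed by a diagonal unitary change of frame, which preserves the law of $W$. In every realization, $e^{-\gamma_*z}\le t^\dagger t\le1$ and $|\det t|^2=e^{-z\,\mathrm{tr}\,\Gamma}$.

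Incomplete control is described by nonnegative weights $X=\mathrm{diag}(x_i)$ at the input and $Y=\mathrm{diag}(y_i)$ at the output. The transmission eigenvalues $\tau_1\ge\dots\ge\tau_N$ are those of

$$
T=X^{1/2}\,t(L)^\dagger\,Y\,t(L)\,X^{1/2}. \tag{2}
$$

The polarization-maintaining eigenvalues of Ref. [3] arise when $X$ and $Y$ both project on the horizontal polarization. The absorbances $1-\tau$ arise when $Y=1$.

A *grouping* is a partition of the modes into groups $a$ of sizes $d_a$ with two properties: $\gamma_i,x_i,y_i$ depend only on the group, and $S_{ij}=s_{ab}$ for modes in different groups $a,b$. Couplings inside a group are arbitrary, and we put $s_{aa}=0$. Every fiber admits the trivial grouping with all $d_a=1$.

Our central object is the boundary value problem

$$
\begin{aligned}
\dot p_a&=-\gamma_ap_a+\sum_b s_{ab}d_b\,(p_b-p_a)\frac{1+p_aq_b}{1+p_bq_b},&\quad p_a(0)&=x_a,\\
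-\dot q_a&=-\gamma_aq_a+\sum_b s_{ab}d_b\,(q_b-q_a)\frac{1+q_ap_b}{1+p_bq_b},&\quad q_a(L)&=y_a,
\end{aligned} \tag{3}
$$

where a dot denotes $d/dz$. At $q=0$ the first line is Marcuse's equation. To a solution we assign the number

$$
\Phi(x,y)=\sum_a d_a\log\big(1+x_aq_a(0)\big)+\int_0^L\sum_{a<b}s_{ab}d_ad_b\frac{p_ap_b(q_a-q_b)^2}{(1+p_aq_a)(1+p_bq_b)}\,dz. \tag{4}
$$

We compare $\Phi$ with $F=\log\det(1+T)$, the mutual information of the channel, and with the exponential averages $F_\sigma=\sigma^{-1}\log\mathbb E\,e^{\sigma F}$. For positive weights, $\log\det T=\sum_i(\log x_iy_i-\gamma_iL)$ is not random. A hat means that half of this number has been subtracted, so that

$$
\hat F=\sum_i\log\big(\tau_i^{1/2}+\tau_i^{-1/2}\big)>0 .
$$

**Theorem 1.** *For positive weights, Eq. (3) has exactly one positive solution, and $\Phi$ does not depend on the grouping.*

*(a) For every fiber, $\ \tfrac13\hat\Phi\le\mathbb E\hat F\le2\hat\Phi$.*

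*(b) Suppose that $\sqrt{d_ad_b}\ge d>1$ whenever $s_{ab}>0$. Then*

$$
\frac{d-1}{d+1}\,\hat\Phi\;\le\;\hat F_{-1}\;\le\;\mathbb E\hat F\;\le\;\hat F_{1}\;\le\;\frac{d+1}{d-1}\,\hat\Phi . \tag{5}
$$

*(c) Assume no group structure, but suppose that*

$$
\sum_k\min(S_{ik},S_{kj})\ge d\,S_{ij}\qquad\text{for all } i\ne j. \tag{6}
$$

*Put $\epsilon=d^{-1/6}$, and assume $8\epsilon<1$ and $\epsilon e^{\gamma_*L}\le1$. With $\psi=\tfrac12\epsilon e^{\gamma_*L}\sum_i(y_i+y_i^{-1})$,*

$$
(1-8\epsilon)\hat\Phi-\psi\le\hat F_{-1}\le\hat F_1\le\frac{\hat\Phi+\psi}{1-8\epsilon}. \tag{7}
$$

The constants in Eq. (5) do not depend on the number of groups, the pattern or size of the couplings, the losses, the weights or the length. The estimate also controls individual fibers. By Markov's inequality, $\hat F$ lies more than $r$ outside the interval in Eq. (5) with probability at most $2e^{-r}$.

Condition (6) says that coupled modes have many common neighbors, and it is unchanged when $S$ is rescaled. For example, let $S_{ij}=f(|i-j|)$ with $f$ nonincreasing and $f(b)\ge c f(1)>0$ for some $b<N$. Then Eq. (6) holds with $d=c(b-1)$. To see this, take $k$ between $i$ and $j$ if $|i-j|\ge b$, and otherwise in a window of $b+1$ indices containing both. Wide-band coupling with an arbitrary loss profile is therefore covered.

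The proof, given in the Supplement, starts from an exact Hamilton–Jacobi equation for the drift of $F$. Averaging produces an error term that grows with the coupling strength. However, multiplying a centered solution by a constant slightly below one produces a gain that grows in the same way. A maximum principle shows that the gain dominates. The form of Eq. (5) recalls Lieb's classical bounds for quantum spins [12].

Theorem 1 determines the eigenvalue distribution.

**Theorem 2.** *Let $0\le x_a,y_a\le1$. The function $\Phi$ extends continuously to vanishing weights. There is a unique probability measure $\mathcal P$ on $[0,1]$ such that $\int\log(1+\xi\tau)\,\mathcal P(d\tau)=\Phi(x,\xi y)/N$ for all $\xi>0$. For positive weights and $\zeta<0$, its Green's function is*

$$
G(\zeta)=\int\frac{\mathcal P(d\tau)}{\zeta-\tau}=\frac1{N\zeta}\sum_a\frac{d_a}{1+p_aq_a}, \tag{8}
$$

*where $(p,q)$ solves Eq. (3) with $q(L)=-y/\zeta$. The sum does not depend on $z$.*

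*Take any sequence of fibers with $\gamma_*L$ bounded that satisfy the hypothesis of Theorem 1(b), or Eq. (6), with $N,d\to\infty$. Then, for every continuous $f$,*

$$
\frac1N\sum_if(\tau_i)-\int f\,d\mathcal P\longrightarrow0\qquad\text{in probability.}
$$

Equations (3) and (8) are the counterpart, at any mixing strength, of the implicit equations of Ref. [3]. Filtering needs no separate step, because it enters only through the boundary values.

Since Eq. (5) is uniform in $L$, it also reaches long fibers. For $X=Y=1$, the attenuation rates $\ell_i=-\lim_{L\to\infty}L^{-1}\log\tau_i$ exist almost surely and are deterministic. This is the Furstenberg–Kesten theorem [13] applied to the exterior powers of $t$. Put $J_{ab}=s_{ab}d_ad_b$ and

$$
\mathcal E(\alpha)=\max_{\phi}\Big\{\sum_ad_a(\gamma_a-\alpha)\cos\phi_a-\sum_{a<b}J_{ab}\big[1-\cos(\phi_a-\phi_b)\big]\Big\}. \tag{9}
$$

Up to sign, this is the ground-state energy of an XY ferromagnet in which the losses act as local fields.

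**Theorem 3.** *For every fiber and every real $\alpha$,*

$$
\tfrac13\,\mathcal E(\alpha)\le\sum_i|\ell_i-\alpha|\le2\,\mathcal E(\alpha). \tag{10}
$$

*Under the hypothesis of Theorem 1(b), the constants may be replaced by $\frac{d-1}{d+1}$ and $\frac{d+1}{d-1}$.*

*Enlarge the groups by $d_a\to kd_a$ and $s_{ab}\to s_{ab}/k$. As $k\to\infty$, the empirical distribution of the attenuation rates converges weakly to $\rho=\mathcal E''/(2N)$, where $\mathcal E$ and $N$ refer to $k=1$. An open interval $I$ has $\rho(I)=0$ if and only if there are signs $\varsigma_a=\pm1$ for which*

$$
B_{ab}=\delta_{ab}\,\varsigma_a\Big[d_a(\gamma_a-\alpha)+\sum_cJ_{ac}\varsigma_c\Big]-J_{ab} \tag{11}
$$

*is positive semidefinite for all $\alpha\in I$.*

The mean of $\rho$ is $\mathrm{tr}\,\Gamma/N$, and $\int|\ell-\alpha|\,\rho(d\ell)=\mathcal E(\alpha)/N$ is nonincreasing in each $s_{ab}$. Hence strengthening any one coupling cannot increase the average of any convex function of the limiting rates.

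The gap criterion gives a sharp boundary between weak and strong mixing. Take two equal groups, such as two polarizations, with losses $\bar\gamma\mp g$ and exchange rate $w=s_{12}d_1$, where $g,w>0$. Then

$$
\rho(\bar\gamma+\alpha)=\frac{wg^2(g^2+3\alpha^2)}{(g^2-\alpha^2)^3}-\frac1{4w},\qquad \sqrt{(g^2-2wg)_+}\le|\alpha|\le\sqrt{g^2+w^2}-w, \tag{12}
$$

and $\rho$ vanishes elsewhere. There are two separate attenuation bands for $w<g/2$, and they merge at $w=g/2$.

For uniform coupling, the rates can be found without any large-$N$ limit.

**Theorem 4.** *Let $S_{ij}=s>0$ for all $i\ne j$. Then*

$$
\ell_1+\dots+\ell_k=-\frac{\partial}{\partial\beta}\log\int e^{-\beta\,\mathrm{tr}\,\Gamma P}\,dP\;\Big|_{\beta=1/s}, \tag{13}
$$

*where $P$ is a uniformly distributed projector of rank $k$. If $\gamma_k=\bar\gamma+\delta\,(k-\frac{N+1}2)$ with $\delta>0$, then for every $N$*

$$
\ell_k-\bar\gamma=(\gamma_k-\bar\gamma)\Big(\coth\frac{\delta}{2s}-\frac{2s}{\delta}\Big). \tag{14}
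$$

This is the linear loss profile of Ref. [3] without the polarization degeneracy. Mixing compresses it by a single Langevin factor, which tends to $1$ for weak coupling and behaves as $\delta/(6s)$ for strong coupling.

*Conclusions –* Equation (3) extends coupled-power theory from mean powers to the distribution of transmission eigenvalues, with errors that are uniform in the mixing strength. The results have four limits. They concern independent white-noise couplings. For a nearest-neighbor chain of single modes, or whenever small groups are coupled to each other and Eq. (6) fails, we prove only constant-factor bounds. The constants in Theorem 1(c) make it useful only asymptotically. Finally, Theorem 2 describes the bulk of the spectrum and does not locate the extreme eigenvalues at finite length.

---

# Supplemental Materials

## Derivation of the evolution equation for $F_\sigma$

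Fix a grouping and positive $x$. Put $M=t(z)Xt(z)^\dagger$ and $y_a=e^{\theta_a}$, and regard $F=\log\det(1+YM)$ as a function of $(z,\theta)$. The symbols $\partial_a$ and $\nabla$ refer to $\theta$. We write $c_{ab}=\cosh(\theta_a-\theta_b)-1$ and

$$
H(\theta,n)=\sum_{a\ne b}s_{ab}\big(e^{\theta_b-\theta_a}-1\big)n_a(d_b-n_b)-\sum_a\gamma_an_a. \tag{S1}
$$

This is the mean-field Hamiltonian of an exclusion process with killing. Its part quadratic in $n$ is $-2\sum_{a<b}s_{ab}c_{ab}n_an_b$.

**Derivatives in $\theta$.** Let $K=1-(1+Y^{1/2}MY^{1/2})^{-1}$, so that $0<K<1$, and let $K^{ab}$ denote its blocks. Differentiation gives

$$
n_a:=\partial_aF=\mathrm{tr}\,K^{aa},\qquad \partial_a\partial_bF=\delta_{ab}\,n_a-\mathrm{tr}\,K^{ab}K^{ba}. \tag{S2}
$$

Since $K^2\le K$, the Hessian is diagonally dominant. Since $\mathrm{tr}(K^{aa})^2\ge n_a^2/d_a$, it satisfies

$$
\nabla^2F\succeq0,\qquad \partial_a^2F\le n_a(1-n_a/d_a),\qquad \nabla^2F\preceq\tfrac12\,\mathrm{diag}(d_a). \tag{S3}
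$$

**The generator.** The generator of $M$ consists of the drift $-\frac12(\Gamma M+M\Gamma)$ and the operator $\frac12\sum_OD_O^2$. Here $D_O$ differentiates along $M\mapsto e^{\mathrm ihO}Me^{-\mathrm ihO}$ at $h=0$, and

$$
O=\omega|i\rangle\langle j|+\bar\omega|j\rangle\langle i|,\qquad i<j,\qquad \omega\in\{1,\mathrm i\}\sqrt{S_{ij}/2}.
$$

Put $r_i=1/y_i$ and $Q=(Y^{-1}+M)^{-1}$, so that $\sqrt{r_ir_j}\,Q_{ij}=\delta_{ij}-K_{ij}$. In $F=\log\det(Y^{-1}+M)+\log\det Y$, the rotation can be moved onto $Y^{-1}$. The first two derivatives of the rotated $Y^{-1}$ are

$$
-\mathrm i(r_j-r_i)\big(\omega|i\rangle\langle j|-\bar\omega|j\rangle\langle i|\big),\qquad 2|\omega|^2(r_j-r_i)\big(|i\rangle\langle i|-|j\rangle\langle j|\big).
$$

Summing over the two values of $\omega$ removes all terms in $\omega^2$ and $\bar\omega^2$. This leaves

$$
\begin{aligned}
\tfrac12\sum_\omega D_O^2F&=S_{ij}\big[(r_j-r_i)(Q_{ii}-Q_{jj})-(r_j-r_i)^2Q_{ii}Q_{jj}\big]\\
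&=S_{ij}\big[(y_j/y_i-1)K_{ii}(1-K_{jj})+(i\leftrightarrow j)\big],\\
\tfrac12\sum_\omega(D_OF)^2&=S_{ij}\,(y_i/y_j+y_j/y_i-2)\,|K_{ij}|^2 .
\end{aligned}
$$

Pairs inside a group contribute nothing, and the loss contributes $-\sum_i\gamma_iK_{ii}$. The drift of $F$ is therefore exactly $H(\theta,\nabla F)$. The absence of off-diagonal entries of $K$ from this drift parallels a cancellation found for the open chain in Ref. [10]. Hamilton–Jacobi equations for log-determinants also appear in Ref. [14].

**Averaging.** The generator maps $e^{\sigma F}$ to

$$
\sigma e^{\sigma F}\Big[H(\theta,\nabla F)-2\sigma\sum_{a<b}s_{ab}c_{ab}\,\partial_a\partial_bF\Big].
$$

Both $M$ and $M^{-1}$ obey deterministic bounds on $[0,L]$, so we may take expectations and differentiate under them. Let $\langle\cdot\rangle$ be the normalized expectation with weight $e^{\sigma F}$, and let $\Sigma\succeq0$ be the covariance matrix of $\nabla F$ under it. Then

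$$
\nabla F_\sigma=\langle\nabla F\rangle,\qquad\nabla^2F_\sigma=\langle\nabla^2F\rangle+\sigma\Sigma. \tag{S4}
$$

Averaging the quadratic part of $H$ gives

$$
\partial_zF_\sigma=H(\theta,\nabla F_\sigma)-2\sum_{a<b}s_{ab}c_{ab}R_{ab},\qquad R=\sigma\nabla^2F_\sigma+(1-\sigma^2)\Sigma. \tag{S5}
$$

By Eq. (S4), $F_1$ is convex in $\theta$. By Eq. (S4) and Jensen's inequality, $F_{-1}$ satisfies both upper bounds in Eq. (S3), with $n=\nabla F_{-1}$.

## Solution of the nonlinear coupled-power equations

**A priori bounds.** Consider a positive solution of Eq. (3). The coupling sum in the first line is nonpositive at an index where $p_a$ is largest, and nonnegative where it is smallest. The same holds for $q$, backwards in $z$. Hence

$$
e^{-\gamma_*L}\min x\le p_a\le\max x,\qquad e^{-\gamma_*L}\min y\le q_a\le\max y. \tag{S6}
$$

**Linearization.** Put $u_a=\delta\log p_a$ and $v_a=-\delta\log q_a$. Each coupling term in $\dot p_a/p_a$ is a nonnegative multiple of

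$$
f=\frac{(p_b-p_a)(1+p_aq_b)}{p_a(1+p_bq_b)}.
$$

This function is invariant under $(p,q)\to(cp,q/c)$, and

$$
\frac{\partial f}{\partial p_b}=\frac{(1+p_aq_b)^2}{p_a(1+p_bq_b)^2}\ge0,\qquad
\frac{\partial f}{\partial q_b}=-\frac{(p_b-p_a)^2}{p_a(1+p_bq_b)^2}\le0 .
$$

The linearized system therefore has the form

$$
\begin{aligned}
\dot u_a&=\sum_b\big[k_{ab}(u_b-u_a)+l_{ab}(v_b-u_a)\big],\\
-\dot v_a&=\sum_b\big[\tilde k_{ab}(v_b-v_a)+\tilde l_{ab}(u_b-v_a)\big],
\end{aligned} \tag{S7}
$$

with bounded nonnegative coefficients.

Let $u^*$ be the maximum of all $u_a$ and $v_a$ on $[0,L]$. For some constant $C$ we have $\frac d{dz}(u^*-u_a)\ge-C(u^*-u_a)$. Thus $u_a$ can reach $u^*$ only if $u_a(0)=u^*$. Likewise, $v_a$ can reach $u^*$ only if $v_a(L)=u^*$. The minimum is treated in the same way. We conclude that *all components lie between the smallest and the largest of the data $u_a(0)$ and $v_a(L)$.*

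**Existence and uniqueness.** Fix $p(0)=x$. Consider the shooting map $(L,q(0))\mapsto(L,q(L))$, for $L\ge0$, on the relatively open set where the initial value problem has a positive solution on $[0,L]$.

This map is a local diffeomorphism, because $u(0)=v(L)=0$ forces $u=v=0$. By Eq. (S6), it is proper as a map into the connected set $\{L\ge0,\ y>0\}$. It is therefore a covering with a constant number of sheets, and this number is one at $L=0$.

So Eq. (3) has exactly one positive solution, which depends smoothly on $(L,y)$. A solution for any grouping also solves the equations for the trivial grouping, with the same value of Eq. (4). Hence $\Phi$ does not depend on the grouping.

**Hamilton–Jacobi equation.** Along a solution put

$$
\theta_a=\log q_a,\qquad \nu_a=\frac{p_aq_a}{1+p_aq_a},\qquad n_a=d_a\nu_a .
$$

The second line of Eq. (3) reads $\dot\theta=-\nabla_nH$. The two lines together give

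$$
\dot n_a=\sum_bJ_{ab}\frac{q_ap_b-q_bp_a}{(1+p_aq_a)(1+p_bq_b)}=\frac{\partial H}{\partial\theta_a}.
$$

In particular, $\sum_an_a$ is conserved. The condition $p(0)=x$ becomes $n(0)=\nabla\Phi_0(\theta(0))$, where $\Phi_0(\theta)=\sum_ad_a\log(1+x_ae^{\theta_a})$.

The integrand in Eq. (4) equals $2\sum_{a<b}s_{ab}c_{ab}n_an_b=H-n\cdot\nabla_nH$. Therefore

$$
\Phi=\Phi_0(\theta(0))+\int_0^L(H+n\cdot\dot\theta)\,dz. \tag{S8}
$$

Varying Eq. (S8) and using Hamilton's equations gives $\delta\Phi=n(L)\cdot\delta\theta(L)$. Moreover, the restriction of a solution to $[0,z]$ is the solution with terminal value $q(z)$. As a function of the length and the terminal value of $\theta$, $\Phi$ thus satisfies

$$
\partial_z\Phi=H(\theta,\nabla\Phi),\qquad\nabla\Phi=n,\qquad\Phi(0,\cdot)=\Phi_0=F(0,\cdot). \tag{S9}
$$

**Hessian.** Put $\pi_{ab}=-\partial\log p_a(L)/\partial\theta_b$. Apply the maximum principle for Eq. (S7) with $u(0)=0$ and $v(L)=-\delta\theta$. Taking $\delta\theta$ to be a coordinate vector gives $\pi_{ab}\ge0$. Taking $\delta\theta=(1,\dots,1)$ gives $\sum_b\pi_{ab}\le1$. The symmetric matrix

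$$
\partial_a\partial_b\Phi=d_a\nu_a(1-\nu_a)(\delta_{ab}-\pi_{ab})
$$

is therefore diagonally dominant, and $\Phi$ satisfies all three inequalities in Eq. (S3).

## Derivation of the bounds in Theorem 1

Write the gradient of a centered function as $(d_am_a/2)_a$, where $|m_a|\le1$. For centered functions, Eqs. (S5) and (S9) hold with $H$ replaced by

$$
\hat H(\theta,m)=\frac12\sum_{a<b}J_{ab}\big[(m_a-m_b)\sinh(\theta_b-\theta_a)+(1-m_am_b)c_{ab}\big]-\frac12\sum_ad_a\gamma_am_a .
$$

For $0<\lambda<1$, the gain mentioned in the main text is

$$
\hat H(\theta,\lambda m)-\lambda\hat H(\theta,m)=\frac{1-\lambda}2\sum_{a<b}J_{ab}c_{ab}(1+\lambda m_am_b). \tag{S10}
$$

**Reduction to a pointwise inequality.** For an upper bound, take $(U,V)=(\hat F_1,\hat\Phi)$. For a lower bound, take $(U,V)=(\hat\Phi,\hat F_\sigma)$ with $\sigma<0$. In both cases $U$ is convex in $\theta$. Set

$$
Z(z,\theta)=\lambda U-V-\psi,
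$$

where $\psi=0$ in parts (a) and (b), and $\psi=\epsilon e^{\gamma_*z}\sum_i\cosh\theta_i$ in part (c). Jensen's inequality gives $\hat F_\sigma\le\mathbb E\hat F\le\hat F_1$, so it suffices to prove $Z\le0$. At $z=0$ this holds because $U=V>0$.

Both $U$ and $V$ equal $\frac12\sum_ad_a|\theta_a|+O(1)$, uniformly in $\theta$ and in $z\in[0,L]$. For $\hat F_\sigma$ this follows from the bounds on $M$ and $M^{-1}$. For $\hat\Phi$, Eq. (S6) gives $|\partial_a\Phi-d_a\mathbf 1_{\theta_a>0}|\le Ce^{-|\theta_a|}$, which we integrate one coordinate at a time. Since $\lambda<1$, it follows that $Z\to-\infty$ as $|\theta|\to\infty$.

It is now enough to show that $\partial_zZ\le0$ whenever $\theta$ maximizes $Z(z,\cdot)$. Indeed, for every $\eta>0$ the maximum of $Z-\eta z$ must then be attained at $z=0$.

Fix such a maximizer, and let $m$ and $\tilde m$ describe the gradients of $U$ and $V$ there. Then

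$$
\lambda m_a-\tilde m_a=\frac{2}{d_a}\partial_a\psi,\qquad 0\preceq\lambda\nabla^2U\preceq\nabla^2V+\nabla^2\psi. \tag{S11}
$$

We also have

$$
\hat H(\theta,\lambda m)-\hat H(\theta,\tilde m)\le\partial_z\psi. \tag{S12}
$$

This is trivial when $\psi=0$, and is checked below for part (c).

Put $C=\lambda R$ for an upper bound and $C=R$ for a lower bound. Equations (S5), (S9), (S10) and (S12) give

$$
\partial_zZ\le-\frac12\sum_{a<b}s_{ab}c_{ab}\Big[d_ad_b(1-\lambda)\big(1-\lambda|m_am_b|\big)-4|C_{ab}|\Big]. \tag{S13}
$$

We use two elementary inequalities. The first is $\sqrt{(1-u^2)(1-v^2)}\le1-|uv|$ for $u,v\in[-1,1]$. The second is

$$
(1-\lambda)(1-\lambda\mu)\ge\kappa(1-\lambda^2\mu)\qquad\text{for }0\le\mu\le1,\quad\lambda=\frac{1-\kappa}{1+\kappa},\quad 0<\kappa<1. \tag{S14}
$$

It holds because both sides are affine in $\mu$, it is true at $\mu=0$, and it is an equality at $\mu=1$.

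**Part (b).** Take $\kappa=1/d$ in Eq. (S14), and take $\sigma=-1$ for the lower bound. Then $C$ is either $\lambda\nabla^2U$ or $-\nabla^2V$. By Eq. (S11), both $\lambda\nabla^2U$ and $\nabla^2V$ are positive semidefinite. Their diagonal entries are at most

$$
\partial_a^2V\le\tfrac14d_a(1-\lambda^2m_a^2).
$$

Whenever $s_{ab}>0$, we therefore have

$$
4|C_{ab}|\le\sqrt{d_ad_b}\,\big(1-\lambda^2|m_am_b|\big)\le\kappa\,d_ad_b\big(1-\lambda^2|m_am_b|\big).
$$

By Eq. (S14), every contributing bracket in Eq. (S13) is nonnegative. This proves Eq. (5).

**Part (a).** Use the trivial grouping. Then $\partial_i^2F=K_{ii}(1-K_{ii})$, and Eq. (S4) gives

$$
\partial_i^2F_\sigma=\partial_iF_\sigma\,(1-\partial_iF_\sigma)-(1-\sigma)\Sigma_{ii}. \tag{S15}
$$

For the upper bound take $\lambda=\frac12$. The matrix $C=\frac12\nabla^2F_1$ is positive semidefinite, with diagonal $\frac18(1-m_i^2)$. Thus $4|C_{ij}|\le\frac12(1-|m_im_j|)$, and every bracket in Eq. (S13) is nonnegative.

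For the lower bound take $\sigma=-\frac12$ and $\lambda=\frac13$. Now $C=-\frac12\nabla^2V+\frac34\Sigma$, where $\nabla^2V\succeq0$ by Eq. (S11). The Cauchy–Schwarz inequality gives $|C_{ij}|\le\sqrt{h_ih_j}$, where by Eq. (S15)

$$
h_i=\tfrac12\partial_i^2V+\tfrac34\Sigma_{ii}=\tfrac18(1-\lambda^2m_i^2).
$$

Hence $4|C_{ij}|\le\frac12(1-\lambda^2|m_im_j|)$, and Eq. (S14) applies with $\kappa=\frac12$.

**Part (c).** Use the trivial grouping and $\lambda=1-8\epsilon$, with $\sigma=-1$ for the lower bound. Put $\epsilon_z=\epsilon e^{\gamma_*z}\in[\epsilon,1]$. By Eq. (S11),

$$
\Delta_i:=\lambda m_i-\tilde m_i=2\epsilon_z\sinh\theta_i .
$$

We first verify Eq. (S12). With $\bar m=(\lambda m+\tilde m)/2$, the pair $(i,j)$ contributes to its left side $S_{ij}/2$ times

$$
(\Delta_i-\Delta_j)\sinh(\theta_j-\theta_i)-(\Delta_i\bar m_j+\Delta_j\bar m_i)\,c_{ij}.
$$

This is nonpositive, because $|\bar m_i|\le1$ and

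$$
(\sinh\theta_j-\sinh\theta_i)\sinh(\theta_j-\theta_i)=(\cosh\theta_i+\cosh\theta_j)\,c_{ij}.
$$

The loss contributes $-\frac12\sum_i\gamma_i\Delta_i\le\gamma_*\psi=\partial_z\psi$. This proves Eq. (S12).

Since $|\Delta_i|\le2$, we have $\epsilon_z\cosh\theta_i\le2$ and $e^{|\theta_i|}\le3/\epsilon$. Thus $0\preceq\nabla^2\psi\preceq2$. Together with $\nabla^2V\preceq\frac12$ and Eq. (S11), this gives $\|C\|\le\frac52$, and so $\sum_jC_{ij}^2\le\frac{25}4$.

All ratios $y_k/y_j$ are at most $9/\epsilon^2$, and $c_{ij}=(y_i-y_j)^2/(2y_iy_j)$. Hence $c_{ij}\le18\epsilon^{-2}(c_{ik}+c_{kj})$ for every $k$. Put $D_i=\sum_kS_{ik}c_{ik}$ and $D=\frac12\sum_iD_i$. Condition (6), with $d=\epsilon^{-6}$, yields

$$
S_{ij}c_{ij}\le18\epsilon^4(D_i+D_j).
$$

By the Cauchy–Schwarz inequality,

$$
\Big(\sum_{i<j}S_{ij}c_{ij}|C_{ij}|\Big)^2\le D\sum_{i<j}S_{ij}c_{ij}C_{ij}^2\le D\cdot18\epsilon^4\cdot2D\cdot\tfrac{25}4=(15\epsilon^2D)^2 .
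$$

Equation (S13) now gives

$$
\partial_zZ\le-\tfrac12(1-\lambda)^2D+30\epsilon^2D=-2\epsilon^2D\le0 .
$$

This completes the proof of Theorem 1. ∎

## Distribution of transmission eigenvalues

**Construction of $\mathcal P$.** The enlargement $d_a\to kd_a$, $s_{ab}\to s_{ab}/k$ leaves Eq. (3) unchanged and multiplies $\Phi$ and $\log\det T$ by $k$. For positive weights, Theorem 1(b) therefore gives

$$
\Phi=\lim_{k\to\infty}k^{-1}\,\mathbb EF^{(k)}, \tag{S16}
$$

where $F^{(k)}$ belongs to the enlarged fiber.

For weights in $[0,1]$ we have $\|M\|\le1$, and so

$$
0\le\frac{\partial F(x,\xi y)}{\partial y_i}=\xi\big[M^{1/2}(1+\xi M^{1/2}YM^{1/2})^{-1}M^{1/2}\big]_{ii}\le\xi .
$$

The same bound holds for $x_i$. Changing every weight by at most $\eta$ thus changes $F(x,\xi y)/N$ by at most $2\xi\eta$. By Eq. (S16), the same is true of $\Phi(x,\xi y)/N$. Hence $\Phi$, and Eq. (S16) with it, extend continuously to vanishing weights.

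Any weak limit point of the mean eigenvalue distributions of the enlarged fibers now has the property required of $\mathcal P$. A signed measure on $[0,1]$ that annihilates the constants and all functions $\log(1+\xi\tau)$ has vanishing moments, so it is zero. This proves that $\mathcal P$ is unique, and that these functions span a dense subspace of $C[0,1]$.

For positive weights, differentiating in $\log\xi$ and using Eq. (S9) gives

$$
\int\frac{\xi\tau}{1+\xi\tau}\,\mathcal P(d\tau)=\frac1N\sum_an_a .
$$

This is Eq. (8) with $\zeta=-1/\xi$.

**Convergence.** Fix $\xi$, and first suppose that all weights lie in $[\eta,1]$. Then $\eta^2e^{-\gamma_*L}\le\tau_i\le1$, so $\hat F(x,\xi y)/N$ is bounded along the sequence. By Eq. (S16), so is $\hat\Phi(x,\xi y)/N$. Equation (5) or (7) then gives $F_{\pm1}-\Phi=o(N)$. Markov's inequality for $e^{\pm F}$ shows that $(F-\Phi)/N\to0$ in probability.

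For general weights, raise those below $\eta$ to $\eta$. This changes $(F-\Phi)/N$ by at most $4\xi\eta$, and we let $\eta\to0$. The convergence thus holds for $f(\tau)=\log(1+\xi\tau)$, and by density for every continuous $f$. This proves Theorem 2. ∎

## Distribution of attenuation rates

Take $x_a=1$ and $y_a=e^{\alpha L}$. We first show that

$$
0\le\hat\Phi-\tfrac12L\,\mathcal E(\alpha)\le N\log2. \tag{S17}
$$

For $0<n_a<d_a$, write $\nu_a=n_a/d_a=\sin^2(\phi_a/2)$ with $0<\phi_a<\pi$. Every pair term of $H(\cdot,n)$ is minimized at the same point $\vartheta_a=\frac12\log\frac{\nu_a}{1-\nu_a}$. The minimum of $H$ is

$$
H_{\min}(n)=-\sum_a\gamma_an_a-\sum_{a<b}J_{ab}\sin^2\frac{\phi_a-\phi_b}2 .
$$

In Eq. (9), replacing each $\phi_a\in[-\pi,\pi]$ by $|\phi_a|$ does not lower the value. Hence

$$
\Lambda:=\sup_n\Big[\alpha\sum_an_a+H_{\min}(n)\Big]=\tfrac12\mathcal E(\alpha)+\tfrac12\sum_ad_a(\alpha-\gamma_a).
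$$

So Eq. (S17) is equivalent to $L\Lambda\le\Phi\le L\Lambda+N\log2$.

**Lower bound.** Fix $n$ and consider $\Phi(z,\theta)-n\cdot\theta-zH_{\min}(n)$. This function is nonnegative at $z=0$ and tends to $+\infty$ as $|\theta|\to\infty$. At a minimizer in $\theta$, its $z$-derivative is $H(\theta,n)-H_{\min}(n)\ge0$. It therefore stays nonnegative, which gives $\Phi\ge L\Lambda$.

**Upper bound.** Introduce the entropy

$$
\mathsf S(n)=-\sum_ad_a\big[\nu_a\log\nu_a+(1-\nu_a)\log(1-\nu_a)\big].
$$

It is at most $N\log2$, and its gradient is $-2\vartheta$. Integrating Eq. (S8) by parts gives

$$
\Phi=\mathsf S(n(0))+\alpha L\sum_an_a+\int_0^L(H-\theta\cdot\dot n)\,dz .
$$

Since $H$ is convex in $\theta$ and $\dot n=\nabla_\theta H$, the integrand is at most

$$
H_{\min}(n)-\vartheta\cdot\dot n=H_{\min}(n)+\tfrac12\dot{\mathsf S}.
$$

As $\sum_an_a$ is conserved, we obtain $\Phi\le L\Lambda+\frac12[\mathsf S(n(0))+\mathsf S(n(L))]$. This proves Eq. (S17).

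**The limit $L\to\infty$.** The quantity $\hat F/L$ converges almost surely, and boundedly, to $\frac12\sum_i|\ell_i-\alpha|$. Theorem 1(a,b) and Eq. (S17) then give the two-sided bounds of Theorem 3.

Under enlargement of the groups, $\mathcal E$ is multiplied by $k$ and the rates stay in $[0,\gamma_*]$. Every limit point $\rho$ of their empirical distribution therefore satisfies $\int|\ell-\alpha|\,\rho(d\ell)=\mathcal E(\alpha)/N$. Differentiating twice in the sense of distributions gives $\rho=\mathcal E''/(2N)$.

**Gaps.** We have $\rho(I)=0$ exactly when $\mathcal E$ is affine on $I$. Let $E_\alpha(\phi)$ be the expression maximized in Eq. (9). Given signs $\varsigma_a$, choose $\phi^0$ with $\cos\phi_a^0=\varsigma_a$, and put $\mathbf e_a=(\cos\phi_a-\varsigma_a,\ \sin\phi_a)$. Since $|\mathbf e_a|^2=-2\varsigma_a(\cos\phi_a-\varsigma_a)$, expansion gives the identity

$$
E_\alpha(\phi)-E_\alpha(\phi^0)=-\tfrac12\sum_{a,b}B_{ab}\,\mathbf e_a\cdot\mathbf e_b. \tag{S18}
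$$

If $B\succeq0$ on $I$, then $\phi^0$ is a maximizer throughout $I$, so $\mathcal E$ is affine there.

Conversely, let $\mathcal E$ be affine on $I$, and let $\phi$ be a maximizer at one point of $I$. The affine function $\alpha\mapsto E_\alpha(\phi)$ lies below $\mathcal E$ and touches it at an interior point. Hence $\phi$ is a maximizer on all of $I$. Differentiating $\partial E_\alpha/\partial\phi_a=0$ in $\alpha$ gives $\sin\phi_a=0$. Taking $\varsigma_a=\cos\phi_a$ and expanding Eq. (S18) to second order shows that $B\succeq0$ on $I$. This proves Theorem 3. ∎

**Two groups.** Measure $\alpha$ from $\bar\gamma$ and put $v=\sin^2\frac{\phi_1-\phi_2}2$. Maximizing over $\phi_1+\phi_2$ gives

$$
\mathcal E/N=\max_{0\le v\le1}\Big[\sqrt{\alpha^2+(g^2-\alpha^2)v}-wv\Big].
$$

The maximizer is interior exactly when $|\alpha|<(g^2-\alpha^2)/(2w)<g$. In that range,

$$
\mathcal E/N=\frac{g^2-\alpha^2}{4w}+\frac{w\alpha^2}{g^2-\alpha^2}.
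$$

Elsewhere $\mathcal E/N$ equals $|\alpha|$ or $g-w$. The first derivatives match at the junctions, so $\rho$ has no atoms. Half of the second derivative is Eq. (12).

## Exact attenuation rates for uniform coupling

Add independent real Brownian motions of variance $sz$ to the diagonal of $W$. This does not change the law of the process $t^\dagger t$. Then $W=\sqrt s\sum_rb_rO_r$, where the $O_r$ form an orthonormal basis of Hermitian matrices and the $b_r$ are independent standard Brownian motions.

Let $P(z)$ project on the image under $t(z)$ of a fixed $k$-dimensional subspace, and put $f(P)=\mathrm{tr}\,\Gamma P$. The noise preserves volumes. The logarithm of the squared $k$-volume on this subspace therefore changes at the rate $-f(P)$.

Let $D_r$ differentiate along $P\mapsto e^{\mathrm ihO_r}Pe^{-\mathrm ihO_r}$. Since $D_rf=\mathrm{tr}(O_r\,\mathrm i[P,\Gamma])$, the vector field $\sum_r(D_rf)D_r$ equals

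$$
-[[P,\Gamma],P]=(1-P)\Gamma P+P\Gamma(1-P).
$$

The drift of $P$ caused by the loss is $-\frac12$ times this field. The generator of $P$ is thus

$$
\frac s2\sum_rD_r^2-\frac12\sum_r(D_rf)D_r=\frac s2\sum_re^{f/s}D_r\,e^{-f/s}D_r .
$$

It is elliptic on the compact connected Grassmannian, and symmetric with respect to $e^{-f/s}dP$. From every starting point, the time average of $f$ therefore converges almost surely to its mean under this Gibbs measure. Applying this to all coordinate subspaces gives the decay rate of $\|\wedge^kt\|^2=\tau_1\cdots\tau_k$, which proves Eq. (13).

For Hermitian $A$ and $B$ with distinct eigenvalues $a_i$ and $b_i$, the Harish-Chandra–Itzykson–Zuber formula [15] states that

$$
\int_{U(N)} e^{\mathrm{tr}\,AUBU^\dagger}dU=\Big(\prod_{j=1}^{N-1}j!\Big)\frac{\det(e^{a_ib_j})}{\prod_{i<j}(a_j-a_i)(b_j-b_i)} .
$$

For $A=-\beta\Gamma$ with equally spaced losses, the determinant is of Vandermonde type, and the integral equals

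$$
e^{-\beta\bar\gamma\,\mathrm{tr}B}\prod_{i<j}\frac{\sinh[\beta\delta(b_j-b_i)/2]}{\beta\delta(b_j-b_i)/2}.
$$

Letting $B$ tend to a projector of rank $k$, we obtain from Eq. (13)

$$
\ell_1+\dots+\ell_k=k\bar\gamma-k(N-k)\,\frac\delta2\Big(\coth\frac\delta{2s}-\frac{2s}\delta\Big).
$$

Subtracting consecutive values of $k$ gives Eq. (14). This proves Theorem 4. ∎
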